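\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Decorrelation:\\ Detection Thresholds of Omnibus Joint Graph Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights of a generalized Omnibus embedding can be tuned to reduce the correlation that it induces across networks. We ask what this tuning does to the embedding's ability to see faint structure. For $m$ correlated random dot product graphs with a weak latent dimension, we find the exact detection threshold of every Omnibus matrix, and we prove a sharp inequality between this threshold and the average induced correlation. For independent or equicorrelated graphs, every Omnibus matrix that induces less correlation than the classical one has a strictly worse threshold. Among weighted Omnibus matrices, where the classical construction is known to maximize flat correlation, it is the unique best detector for every $m$. We also give a formula for the threshold of any weighted Omnibus matrix on many independent graphs. Compared with averaging the graphs, the classical embedding has an effective sample size of about $4m/5$, and the dampened embedding used for time series has about $32m/(7\pi^2)\approx 0.46m$.
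\end{abstract}

\section{Introduction}

Joint embeddings represent the vertices of several networks in one Euclidean space. The Omnibus (OMNI) embedding of \cite{levin} does so with a single spectral decomposition of a block matrix whose blocks are averages of the adjacency matrices. Its bias and variance for heterogeneous networks are studied in \cite{draves}. In \cite{importance} the averages are replaced by general convex combinations, and the correlation that the weights induce between the embedded networks is computed. Pantazis, Trosset, Frost, Priebe and Lyzinski \cite{source} then treat the weights as design parameters. They show that classical OMNI induces the largest flat correlation among weighted Omnibus (WOMNI) matrices, exhibit matrices that induce less, and give an algorithm, \texttt{corr2Omni}, that searches for better weights.

This theory concerns signal eigenvalues far above the noise, where every admissible choice of weights is consistent. However, one reason to pool networks is to see structure that is too faint to be seen in any one of them. This suggests two questions that appear not to have been asked.
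\begin{itemize}
\item[i.] How faint a latent dimension can a given Omnibus matrix recover?
\item[ii.] Which weights recover the faintest dimensions, and must anything be given up to reduce the induced correlation?
\end{itemize}

The first question is answered by one number $\cE\in(0,1]$, the \emph{efficiency} of the weights: the embedding of $m$ independent graphs has the threshold of a plain average of $\cE m$ graphs (Theorem \ref{thm:bbp}). Our main results answer the second. If $\bar\fr$ is the average induced correlation, then for independent graphs
\[
1-\bar\fr\;\le\;\frac{1-\cE}{\cE}+\frac{2\sqrt{1-\cE}}{\sqrt{m-1}+\sqrt{1-\cE}},
\]
and classical OMNI attains equality. Theorem \ref{thm:tradeoff} proves this for all generalized Omnibus matrices and extends it to correlated graphs. Theorem \ref{thm:classical} shows that classical OMNI is the only WOMNI matrix of maximal efficiency, and Theorem \ref{thm:large} evaluates the efficiency of every WOMNI matrix for large $m$.

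Thresholds of this type go back to \cite{bbp}. See \cite{bgn} for low-rank perturbations in general, \cite{nn} for a single blockmodel graph, and \cite{taylor} for sums of network layers. Outliers of random matrices with matrix coefficients are analyzed in \cite{bbc,bcsv}, and \cite{ysl} uses a matrix Dyson equation to find sharp spectral thresholds in multi-view spiked Wigner models. Theorem \ref{thm:bbp} is an application of these established methods, with the norm bounds of \cite{bbv,bvh} as the main input. What is new is the optimization of the threshold over the coefficients. The threshold is defined only implicitly, and we control it through a sharp comparison with the edge of the noise spectrum (Lemma \ref{lem:key}), which is a convex function of the weights.

\subsection{Omnibus embeddings}

Throughout, $m\ge2$, $J=\one\one^T$ is the $m\times m$ all-ones matrix, $u=\one/\sqrt m$, $\Pi=I-uu^T$, and $e_1,\dots,e_m$ is the standard basis. We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the semidefinite order.

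\begin{defn}[Generalized Omnibus matrix \cite{importance}]
Let $\bC=(C_1,\dots,C_m)$ be symmetric $m\times m$ matrices with nonnegative entries and $\sum_qC_q=J$. Let $\cA=[\alpha(k,q)]$ have $q$-th column $C_q\one$, and suppose that $\alpha(k,k)>\alpha(k,q)$ for $q\ne k$. The generalized Omnibus matrix of the adjacency matrices $\bA^{(1)},\dots,\bA^{(m)}$ is $\fM=\sum_qC_q\otimes\bA^{(q)}$.
\end{defn}

Classical OMNI has blocks $\fM_{k,\ell}=(\bA^{(k)}+\bA^{(\ell)})/2$. The columns of the embedding $\mathrm{ASE}(\fM,d)$ are multiples of orthonormal eigenvectors $\psi_1,\dots,\psi_d\in\R^{mn}$ for the $d$ eigenvalues of $\fM$ of largest modulus, in decreasing order of modulus. The $k$-th block of $n$ rows represents the $k$-th graph.

If the graphs have inherent edge correlation matrix $\bR=[\rho_{q,\ell}]$, the correlation induced between graphs $k$ and $\ell$ in the limit theorem of \cite{importance} is
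\[
\fr_{k,\ell}=1-\frac1{2m^2}(e_k-e_\ell)^T\cA\bR\cA^T(e_k-e_\ell).
\]
This is the design criterion of \cite{source}. It is called \emph{flat} when it is the same for all pairs. Its average $\bar\fr$ over pairs $k<\ell$ satisfies
\begin{equation}\label{eq:rbar}
1-\bar\fr=\frac{\tr(\Pi\cA\bR\cA^T)}{m^2(m-1)}.
\end{equation}
We assume that $\bR\succ0$ and put $m_\bR=\one^T\bR^{-1}\one$. For flat inherent correlation $\bR_\rho=(1-\rho)I+\rho J$ with $0\le\rho<1$, we have $m_\bR=m/(1+(m-1)\rho)$, and classical OMNI induces the flat correlation $3/4+\rho/4$.

\subsection{A weak latent dimension}

We use the Joint Random Dot Product Graph (JRDPG) of \cite{importance}, with a second latent coordinate at the scale of the noise.

\begin{defn}[Weak-signal JRDPG]\label{def:model}
Fix $m$, $\bR$ and $\theta>0$. Let $p=p_n\in(0,1/2]$ satisfy $np/\log^4n\to\infty$, and put $\sigma^2=p(1-p)$. Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and give vertex $i$ the latent position $(\sqrt p,\ \xi_i\sqrt{\theta\sigma}\,n^{-1/4})$. Given $\xi$, the vectors $(A^{(1)}_{ij},\dots,A^{(m)}_{ij})$, $i<j$, are independent. Each has correlation matrix $\bR$ and Bernoulli coordinates with mean
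\[
P_{ij}=p+\theta\sigma\xi_i\xi_j/\sqrt n .
\]
The adjacency matrices are symmetric with zero diagonal.
\end{defn}

Each graph is thus a two-block stochastic blockmodel. Its own spectral embedding sees the blocks when $\theta^2>1$. The minimum-variance average of the graphs, which has weights $\bR^{-1}\one/m_\bR$, sees them when $m_\bR\theta^2>1$. That average is our benchmark, although it provides no separate embedding of each graph.

\section{Detection threshold analysis}

The noise in $\fM$ is described by the following map on $m\times m$ matrices and an associated number:
\begin{equation}\label{eq:eta}
\eta(X)=\frac{m_\bR}{m^2}\sum_{q,\ell}\rho_{q,\ell}\,C_qXC_\ell,
\qquad
z_*=\inf_{X\succ0}\lambda_{\max}\big(X^{-1}+\eta(X)\big).
\end{equation}
Put $M_0=I$, $M_1=0$ and $M_{k+2}=\sum_{i+j=k}\eta(M_i)M_j$. For $|z|>z_*$ the series $G(z)=\sum_kM_kz^{-k-1}$ converges and solves the matrix Dyson equation
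\begin{equation}\label{eq:dyson}
G(z)^{-1}+\eta(G(z))=zI.
\end{equation}
It has a finite limit $G(z_*)$ as $z\downarrow z_*$ (Appendix \ref{app:prelim}). Write $g(z)=u^TG(z)u$.

\begin{defn}[Efficiency]
The efficiency of the weights $\bC$ at inherent correlation $\bR$ is $\cE=g(z_*)^2$.
\end{defn}

Let $o_j=n^{-1/2}(I_m\otimes\xi)^T\psi_j\in\R^m$. Its $k$-th entry is the overlap between the block labels and the $j$-th coordinate of the embedding of graph $k$.

\begin{theorem}\label{thm:bbp}
Fix $\bC$ and $d\ge2$. In the model of Definition \ref{def:model}, the following limits hold in probability as $n\to\infty$.
\begin{itemize}
\item[i.] If $\cE m_\bR\theta^2<1$, then $o_j\to0$ for every $j\le d$.
\item[ii.] If $\cE m_\bR\theta^2>1$, there is a unique $\zeta>z_*$ with $\theta\sqrt{m_\bR}\,g(\zeta)=1$, and
\[
o_2o_2^T\to\frac{G(\zeta)uu^TG(\zeta)}{|g'(\zeta)|}\ne0 .
\]
\end{itemize}
The second singular value of $\frac{\sqrt{m_\bR}}{m\sigma\sqrt n}\fM$ tends to $z_*$ in case i and to $\zeta$ in case ii. For fixed $j\ge3$, the $j$-th singular value tends to $z_*$ in both cases.
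\end{theorem}

The proof is in Appendix \ref{app:bbp}. Below the threshold, the weak dimension does not separate from the noise in the scree plot, and adding a fixed number of embedding dimensions does not restore the overlap. Note that $\cE$ is defined from the whole tensor $\bC$, whereas the induced correlation involves only the row sums $\cA$. We can now state our second question formally.
\begin{itemize}
\item[]\textbf{Detection optimization problem:} Maximize $\cE$ over the generalized Omnibus matrices with a given $\bar\fr$, and over the WOMNI matrices.
\end{itemize}

\subsection{Efficiency bounds}

Define two continuous, strictly decreasing functions on $(0,1]$:
\[
\Psi_m(x)=\frac{1+x+\sqrt{(m-1)(1-x)}}{\sqrt x},\qquad
\Phi_m(x)=\frac{1-x}{x}+\frac{2\sqrt{1-x}}{\sqrt{m-1}+\sqrt{1-x}} .
\]
The range of $\Phi_m$ is $[0,\infty)$. Our key lemma, proved in Appendix \ref{app:key}, says that a wide noise spectrum forces a low efficiency.

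\begin{lemma}\label{lem:key}
For all $\bC$ and $\bR$ we have $0<\cE\le1$ and $z_*\le\Psi_m(\cE)$. If $z_*=\Psi_m(\cE)$ and $\cE<1$, then $\Pi C_q\Pi=0$ for every $q$.
\end{lemma}

Low induced correlation in turn forces a wide noise spectrum. Combining the two facts gives the following (Appendix \ref{app:tradeoff}).

\begin{theorem}\label{thm:tradeoff}
For every $m\ge2$, every $\bR\succ0$ and every generalized Omnibus matrix,
\begin{equation}\label{eq:tradeoff}
\cE\le\Phi_m^{-1}\Big(\frac{m_\bR}{m}(1-\bar\fr)\Big).
\end{equation}
If $\bR=\bR_\rho$, equality holds for the matrices with blocks
\begin{equation}\label{eq:family}
\fM_{k,\ell}=t\big(\bA^{(k)}+\bA^{(\ell)}\big)+\frac{1-2t}{m}\sum_q\bA^{(q)},\qquad 0<t\le\tfrac12,
\end{equation}
which induce the flat correlation $1-t^2(1-\rho)$.
\end{theorem}

For $\bR=\bR_\rho$ the bound is therefore attained at every $\bar\fr\in[3/4+\rho/4,1)$. The case $t=1/2$ is classical OMNI, whose efficiency is
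\[
\cE_{\mathrm{cl}}=\Phi_m^{-1}\Big(\frac{1-\rho}{4(1+(m-1)\rho)}\Big).
\]
In particular, \emph{every generalized Omnibus matrix with $\bar\fr<3/4+\rho/4$ has $\cE<\cE_{\mathrm{cl}}$.} For each such matrix there is an interval of signal strengths on which classical OMNI recovers a nonzero overlap with the blocks and the less correlated embedding recovers none.

For independent graphs and large $m$, Eq.~\eqref{eq:tradeoff} becomes
\[
\cE\le\frac1{2-\bar\fr}+o(1).
\]
In this case $\cE_{\mathrm{cl}}$ decreases in $m$, with the following rounded values.
\[
\begin{array}{c|ccccccc}
m&2&3&5&10&30&100&\infty\\\hline
\cE_{\mathrm{cl}}&0.983&0.970&0.951&0.924&0.884&0.851&4/5
\end{array}
\]

\subsection{Weighted OMNI (WOMNI) matrices}

A WOMNI matrix \cite{source} uses only $\bA^{(k)}$ and $\bA^{(\ell)}$ in block $(k,\ell)$. Equivalently,
\[
\fM_{k,\ell}=W_{k\ell}\bA^{(k)}+W_{\ell k}\bA^{(\ell)},\qquad C_q=e_qe_q^TW+W^Te_qe_q^T,
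\]
where $W$ has nonnegative entries and $W+W^T=J$. Classical OMNI is $W=J/2$. By \cite[Theorem 3]{source}, it is the worst member of this class for the flat correlation problem. For detection the ranking is reversed, and no flatness of the induced correlation is needed (Appendix \ref{app:tradeoff}).

\begin{theorem}\label{thm:classical}
Let $m\ge2$ and $\bR=\bR_\rho$. Every WOMNI matrix other than classical OMNI has $\cE<\cE_{\mathrm{cl}}$.
\end{theorem}

When $m$ is large, the loss can be read from one pair of singular vectors (Appendix \ref{app:large}).

\begin{theorem}\label{thm:large}
Let $\bR=I$. For every WOMNI matrix, the largest singular value of $W$ is simple. Let $a$ and $b$ be its nonnegative unit left and right singular vectors. Then, uniformly in $W$,
\begin{equation}\label{eq:large}
\cE=\frac{4\langle a,b\rangle^2}{m\sum_q(a_q^4+4a_q^2b_q^2)}+O(m^{-1/4}),
\end{equation}
and the leading term is at least $1/6$.
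\end{theorem}

\subsection{Matrices with smaller efficiency than classical OMNI}

We now apply these results to constructions from the literature, taking $\bR=I$.

\begin{itemize}
\item (The $m=3$ case) It is shown in \cite{source} that
\[
\fM^W_{3-}=\begin{bmatrix}\bA^{(1)}&\bA^{(1)}&\bA^{(3)}\\\bA^{(1)}&\bA^{(2)}&\bA^{(2)}\\\bA^{(3)}&\bA^{(2)}&\bA^{(3)}\end{bmatrix}
\]
has the least flat correlation, $2/3$, of any WOMNI matrix. Here $\eta(uu^T)=uu^T+\frac13\Pi$ and $\eta(\Pi)=\frac23uu^T+\frac13\Pi$. The argument of Lemma \ref{lem:ref} below gives $G(z_*)=g\,uu^T+h\Pi$, where
\[
\frac1g+\frac{2g}3=\frac1h-\frac h3,\qquad(1-g^2)\Big(1-\frac{h^2}3\Big)=\frac29g^2h^2 .
\]
The solution with $0<g\le1$ and $h>0$ has $\cE=g^2\approx0.93$, against $0.97$ for classical OMNI.

\item (Flat correlation, large $m$) If a WOMNI matrix induces flat correlation, then $|\alpha(q,q)-m/2|\le5$ for all $q$, by the proof of \cite[Lemma 1]{source}. The row and column sums of $W$ are then $m/2+O(1)$, so $\|W^TWu-\frac{m^2}4u\|=O(m)$, and likewise for $WW^T$. All eigenvalues of these matrices but the largest are at most $m^2/8$ (Appendix \ref{app:large}). Hence $\|a-u\|+\|b-u\|=O(1/m)$ and $\cE\to4/5$. Thus all flat WOMNI designs lose, in the limit, a fifth of the sample.

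\item (Dampened OMNI) The time series construction of \cite{importance} has blocks $(\omega_k\bA^{(k)}+\bA^{(\ell)})/(\omega_k+1)$ for $k>\ell$. Suppose that $\omega_k\to\infty$, for instance $\omega_k=k$. Then $\alpha(k,k)=k+o(m)$, and $\bar\fr\to2/3$. As a step function on $[0,1]^2$, $W$ converges in $L^2$ to the Volterra kernel $1\{y<x\}$. The top singular value of this kernel is simple, with singular functions $a(x)=\sqrt2\sin(\pi x/2)$ and $b(x)=\sqrt2\cos(\pi x/2)$. The step functions $\sqrt m\,a_q$ and $\sqrt m\,b_q$ converge to these in $L^2$, and they are bounded by $2$ (Appendix \ref{app:large}). Since $\int ab=2/\pi$, $\int a^4=3/2$ and $\int a^2b^2=1/2$,
\[
\cE\to\frac{32}{7\pi^2}\approx0.463 .
\]
Lowering the average correlation from $3/4$ to $2/3$ in this way requires about $73\%$ more graphs to reach the same threshold.
\end{itemize}

\section{Conclusion and future work}

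Reducing the correlation induced by an Omnibus embedding has a cost that the strong-signal limit theory does not show. For flat inherent correlation, any weights that improve on the average correlation of classical OMNI miss some latent dimensions that classical OMNI detects. Decorrelating weights still recover dimensions that stand well clear of the noise. When the scree plot suggests marginal dimensions, the efficiency should be weighed as well, and Eq.~\eqref{eq:large} gives an inexpensive large-$m$ approximation to it.

Several questions remain. We do not know the best efficiency at a prescribed $\bar\fr<3/4+\rho/4$, where Theorem \ref{thm:tradeoff} gives only an upper bound. Nor do we know whether $32/(7\pi^2)$ is the least limiting efficiency of WOMNI matrices. Finally, our graphs share their latent positions, and we let $n\to\infty$ before $m\to\infty$. It would be useful to remove either restriction.

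\appendix
\section{Proofs}

We first collect the properties of $G$ that we need. We then prove Theorem \ref{thm:bbp}, Lemma \ref{lem:key}, Theorems \ref{thm:tradeoff} and \ref{thm:classical}, and Theorem \ref{thm:large}, in that order.

\subsection{The Dyson equation}\label{app:prelim}

By Cauchy--Schwarz, $(\one^Tx)^2\le m_\bR\,x^T\bR x$, with equality at $x=\bR^{-1}\one$. So $\bR-J/m_\bR$ is positive semidefinite of rank $m-1$. We may therefore write $\bR=\sum_{j=0}^{m-1}r_jr_j^T$, where $r_0=\one/\sqrt{m_\bR}$ and the $r_j$ form a basis of $\R^m$. Put
\begin{equation}\label{eq:N}
N_j=\frac{\sqrt{m_\bR}}m\sum_qr_j(q)C_q,\qquad\text{so that}\qquad N_0=uu^T,\quad\eta(X)=\sum_{j=0}^{m-1}N_jXN_j .
\end{equation}
Let $\mathsf s_0,\dots,\mathsf s_{m-1}$ be free standard semicircular elements in a $C^*$-algebra with faithful trace $\tau$, and let $\mathsf S=\sum_jN_j\otimes\mathsf s_j$. We use two known facts, valid for any symmetric coefficients $N_j$. The first is Lehner's formula $\|\mathsf S\|=z_*$; see \cite{lehner} and \cite[Lemma 2.4]{bbv}. The second is that $M_k=(\mathrm{id}\otimes\tau)(\mathsf S^k)$, and that $G(z)=(\mathrm{id}\otimes\tau)(z-\mathsf S)^{-1}$ solves \eqref{eq:dyson}; see \cite[Chapters 9--10]{ms}. In particular, the spectrum of $\mathsf S$ is symmetric, $G(-z)=-G(z)$, and $G\succ0\succ G'$ on $(z_*,\infty)$.

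The common kernel of the $N_j$ is invariant under $G(z)$, which equals $1/z$ there. On its orthogonal complement $\eta(I)\succ0$. Since $\tr(G\eta(I))=\tr\eta(G)\le mz$, the matrix $G(z)$ stays bounded as $z\downarrow z_*$. By monotonicity it has a limit $G(z_*)\succ0$, which also solves \eqref{eq:dyson}.

Give the symmetric matrices the trace inner product, with norm $\|\cdot\|_F$. For $z\ge z_*$ and $G=G(z)$, define
\[
\tilde N_j=G^{1/2}N_jG^{1/2},\qquad F(X)=\sum_{j\ge0}\tilde N_jX\tilde N_j,\qquad F_0(X)=\sum_{j\ge1}\tilde N_jX\tilde N_j .
\]
Both maps are self-adjoint and preserve the semidefinite cone. The map $F$ is a real-axis version of the saturated self-energy operator of \cite{aek}, and the next lemma is a standard stability property.

\begin{lemma}\label{lem:stable}
If $z>z_*$, then $\|F\|<1$ and $\|F_0\|<1$. If $z=z_*$, then $\|F\|=1$.
\end{lemma}

\begin{proof}
For a self-adjoint map $\mathcal L$ that preserves the semidefinite cone,
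\begin{equation}\label{eq:pf}
Y\succ0\ \text{ and }\ \mathcal L(Y)\preceq cY\quad\Longrightarrow\quad\|\mathcal L\|\le c .
\end{equation}
Indeed, every symmetric $X$ lies between two multiples of $Y$, so $\mathcal L^k(X)=O(c^k)$.

For $z>z_*$, differentiating \eqref{eq:dyson} shows that $Y=-G^{-1/2}G'G^{-1/2}\succ0$ satisfies $Y-F(Y)=G$. Hence $F_0(Y)\preceq F(Y)\preceq cY$ for some $c<1$, which proves the first claim. By continuity $\|F\|\le1$ at $z_*$. If this inequality were strict, we could solve $Y-F(Y)=G$ at $z_*$. For small $\delta>0$, the matrix $X=G+\delta G^{1/2}YG^{1/2}\succ0$ would then satisfy $X^{-1}+\eta(X)=(z_*-\delta)I+O(\delta^2)$, contradicting \eqref{eq:eta}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bbp}}\label{app:bbp}

Put $v_1=\one_n/\sqrt n$, $v_2=\xi/\sqrt n$, $\bV_a=I_m\otimes v_a$ and $y_a=u\otimes v_a$. We condition on $\xi$ and may assume that $\langle v_1,v_2\rangle\to0$. With $\vartheta=\theta\sqrt{m_\bR}$ and $L=p\sqrt{m_\bR n}/\sigma\to\infty$,
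\[
H:=\frac{\sqrt{m_\bR}}{m\sigma\sqrt n}\fM=Z+D+Ly_1y_1^T+\vartheta y_2y_2^T .
\]
Here $Z=H-\EX H$, and $D$ accounts for the zero diagonals, with $\|D\|=O(n^{-1/2})$. Grouped by pairs of vertices, $Z$ consists of centered symmetric $m\times m$ blocks $Z_{ij}=Z_{ji}$, independent for $i<j$, with $Z_{ii}=0$. Uniformly in $i\ne j$,
\[
\|Z_{ij}\|\le\delta=O((np)^{-1/2}),\qquad\EX[Z_{ij}XZ_{ij}]=\frac{P_{ij}(1-P_{ij})}{\sigma^2n}\,\eta(X)=\frac{1+o(1)}n\,\eta(X).
\]

\emph{Norm of the noise.} We use \cite[Theorem 1.4]{bbv}, which is proved in \cite{bvh}, together with Lehner's formula. Let $Z$ be any sum of independent centered symmetric $N\times N$ matrices of norm at most $\delta$. Let $\sigma_Z^2=\|\EX Z^2\|$, and let $v_Z^2$ be the norm of the covariance matrix of the entries of $Z$. Then, with probability at least $1-2Ne^{-x}$,
\[
\|Z\|\le\inf_{X\succ0}\lambda_{\max}(X^{-1}+\EX ZXZ)+O\big(\sqrt{v_Z\sigma_Z}\log^{3/4}N+v_Z\sqrt x+\delta^{1/3}(\sigma_Zx)^{2/3}+\delta x\big).
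\]
In our case $N=mn$, $\sigma_Z=O(1)$ and $v_Z=O(n^{-1/2})$. Take $x=2\log N$ and $X=G(z_*)\otimes I_n$. Since $np/\log^4n\to\infty$, we obtain $\|Z\|\le z_*+o_P(1)$.

\emph{Moments of the noise.} For fixed $k$ we claim that, in probability,
\begin{equation}\label{eq:moments}
\bV_a^TZ^k\bV_b\to1\{a=b\}M_k,\qquad n^{-1}\tr Z^k\to\tr M_k .
\end{equation}
Expand the first quantity as a sum of products $Z_{i_0i_1}\cdots Z_{i_{k-1}i_k}$ over walks, with coefficients $v_a(i_0)v_b(i_k)=\pm1/n$. A product has mean zero unless each edge is used at least twice. If the walk then has $r$ distinct edges, it has at most $r+1$ vertices and the mean is $O(n^{-r}\delta^{k-2r})$. Thus only walks that traverse each edge of a tree exactly twice contribute in the limit. These walks are closed. Splitting them at the first return to $i_0$ gives the recursion defining $M_k$, so their total is $\langle v_a,v_b\rangle M_k+o(1)$.

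For the variance of an entry, two walks contribute only if they share an edge and together use each edge at least twice. Their union is connected, so the variance is $O(n^{-2}n^{r+1}n^{-r})=O(1/n)$. The same count applies to the trace, proving \eqref{eq:moments}.

The norm bound and \eqref{eq:moments} are unaffected by adding $D$, which we now absorb into $Z$. Since $z_*$ lies in the support of the limiting spectral distribution, the $j$-th largest eigenvalue $\lambda_j(Z)$ tends to $z_*$ for each fixed $j$. The Neumann series gives
\begin{equation}\label{eq:iso}
\bV_a^T(z-Z)^{-1}\bV_b\to1\{a=b\}G(z),\qquad|z|>z_* .
\end{equation}

\emph{The signal.} The matrix $H-Z$ is positive semidefinite of rank at most two. By Weyl's inequalities, $\lambda_1(H)\to\infty$, $\lambda_j(H)\to z_*$ for fixed $j\ge3$, and $\lambda_{\min}(H)\ge-z_*-o_P(1)$.

Let $\nu_n$ be the matrix-valued measure that puts mass $(\bV_2^T\psi)(\bV_2^T\psi)^T$ at $\lambda$, for each pair $(\lambda,\psi)$ in an orthonormal eigendecomposition of $H$. Its total mass is $I$. For nonreal $z$ with $|z|>z_*$, the Woodbury identity and \eqref{eq:iso} give
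\[
\int\frac{d\nu_n(\lambda)}{z-\lambda}=\bV_2^T(z-H)^{-1}\bV_2\to\Gamma(z):=G(z)+\frac{\vartheta\,G(z)uu^TG(z)}{1-\vartheta g(z)} .
\]
Here the $2\times2$ matrix inverted in the Woodbury identity tends to $\diag(-g,\vartheta^{-1}-g)$, which is invertible because $g(z)$ is not real. Since $z\Gamma(z)\to I$ at infinity, $\nu_n$ converges weakly in probability to a measure $\nu$ of total mass $I$ with Stieltjes transform $\Gamma$. In particular $o_1\to0$.

If $\vartheta g(z_*)>1$, the strictly decreasing function $\vartheta g$ equals $1$ at a unique $\zeta>z_*$. The residue of $\Gamma$ there is an atom $G(\zeta)uu^TG(\zeta)/|g'(\zeta)|$ of $\nu$. The only eigenvalue of $H$ that can lie near $\zeta$ is $\lambda_2(H)$. Hence $\lambda_2(H)\to\zeta$, and $o_2o_2^T$ converges to this atom.

If $\vartheta g(z_*)<1$, fix $z>z_*$. With probability tending to one, $\vartheta y_2^T(z-Z)^{-1}y_2<1$, so that $Z+\vartheta y_2y_2^T\prec zI$ and $\lambda_2(H)<z$. Thus the eigenvalues belonging to $\psi_2,\dots,\psi_d$ approach $\{-z_*,z_*\}$. The function $\Gamma$ is analytic and bounded on the real set $|z|>z_*$, so $\nu$ has no atom at $\pm z_*$. Hence $o_j\to0$ for $2\le j\le d$. \qed

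\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

Let $z>z_*$, $g=g(z)>0$ and $f=G^{1/2}u/\sqrt g$. Put $\Omega=ff^T$ and $Q=F_0(\Omega)$. Then $\|\Omega\|_F=1$ and $\tilde N_0=g\Omega$, so
\[
F(X)=F_0(X)+g^2\langle\Omega,X\rangle\Omega .
\]
By Lemma \ref{lem:stable}, the operators $\mathrm{id}-F$ and $\mathrm{id}-F_0$ are positive definite. As they differ by this rank-one term,
\[
g^{-2}>\langle\Omega,(\mathrm{id}-F_0)^{-1}\Omega\rangle=\sum_{k\ge0}\langle\Omega,F_0^k\Omega\rangle .
\]
Every term is nonnegative, since $F_0^k\Omega\succeq0$. Jensen's inequality for the spectral measure of $F_0$ at $\Omega$ gives $\langle\Omega,F_0^{2k}\Omega\rangle\ge\|Q\|_F^{2k}$. Keeping the even terms and the terms of order $1$ and $3$, we obtain
\begin{equation}\label{eq:upperQ}
g^{-2}\ge\frac1{1-\|Q\|_F^2}+\langle\Omega,Q\rangle+\langle Q,F_0Q\rangle,\qquad\text{and so}\qquad\|Q\|_F^2\le1-g^2 .
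\end{equation}
On the other hand, $Q=\sum_{j\ge1}(\tilde N_jf)(\tilde N_jf)^T$ has rank at most $m-1$. By \eqref{eq:dyson}, $\sum_{j\ge1}N_jGN_j=zI-G^{-1}-g\,uu^T$. Therefore
\begin{equation}\label{eq:lowerQ}
\sqrt{m-1}\,\|Q\|_F\ge\tr Q=\frac1g\sum_{j\ge1}u^TGN_jGN_jGu=\frac{z\|Gu\|^2}g-1-g^2\ge zg-1-g^2 .
\end{equation}
Both displays persist at $z=z_*$ by continuity. There they give $\cE=g^2\le1$ and $z_*g-1-g^2\le\sqrt{(m-1)(1-g^2)}$, which is the inequality $z_*\le\Psi_m(\cE)$.

Suppose that equality holds and $g<1$. Then $\|Q\|_F^2=1-g^2>0$, both inner products in \eqref{eq:upperQ} vanish, and both inequalities in \eqref{eq:lowerQ} are equalities. From $\|Gu\|=g$ we get $Gu=gu$. Hence $f=u$, $G$ commutes with $\Pi$, and $u^TQu=\langle\Omega,Q\rangle=0$. Also $Q$ has $m-1$ equal positive eigenvalues, so it is a positive multiple of $\Pi$. It follows that
\[
0=\langle\Pi,F_0\Pi\rangle=\sum_{j\ge1}\|\Pi\tilde N_j\Pi\|_F^2 .
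\]
Thus $\Pi N_j\Pi=0$ for $j\ge1$, and this also holds for $j=0$. Since the $r_j$ form a basis, \eqref{eq:N} gives $\Pi C_q\Pi=0$ for all $q$. \qed

\subsection{Proofs of Theorems \ref{thm:tradeoff} and \ref{thm:classical}}\label{app:tradeoff}

We begin with the case in which Lemma \ref{lem:key} is tight. Let $u_1,\dots,u_{m-1}$ be an orthonormal basis of $u^\perp$. For $\kappa>0$, the \emph{reference model} has coefficients $N_0=uu^T$ and $N_j=\sqrt\kappa\,(u_ju^T+uu_j^T)$ for $j\ge1$. Denote its covariance map, edge and efficiency by $\eta_\kappa$, $z_\kappa$ and $\cE_\kappa$.

\begin{lemma}\label{lem:ref}
We have $\cE_\kappa=\Phi_m^{-1}(\kappa)<1$ and $z_\kappa=\Psi_m(\cE_\kappa)$.
\end{lemma}

\begin{proof}
Put $k=m-1$. A direct computation gives
\begin{equation}\label{eq:etaref}
\eta_\kappa(g\,uu^T+h\Pi)=(g+k\kappa h)uu^T+\kappa g\Pi .
\end{equation}
Hence all the moment matrices lie in the span of $uu^T$ and $\Pi$, and $G(z_\kappa)=g\,uu^T+h\Pi$ with $g,h>0$. Eq.~\eqref{eq:dyson} reads
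\[
z_\kappa=g^{-1}+g+k\kappa h=h^{-1}+\kappa g .
\]
In the orthonormal basis $uu^T,\Pi/\sqrt k$ of this span, $F$ acts as $\left(\begin{smallmatrix}g^2&y\\y&0\end{smallmatrix}\right)$, where $y=\sqrt k\,\kappa gh>0$. Its Perron vector is a positive definite matrix. By \eqref{eq:pf} and Lemma \ref{lem:stable}, its Perron eigenvalue is $\|F\|=1$. This means that $y^2=1-g^2$. Substituting $h=y/(\sqrt k\,\kappa g)$ gives
\[
z_\kappa=\frac{1+g^2+\sqrt k\,y}g=\frac{\kappa g(\sqrt k+y)}y .
\]
The first expression is $\Psi_m(g^2)$. Since $1+g^2+\sqrt k\,y=2g^2+y(\sqrt k+y)$, the second gives $\kappa=y^2/g^2+2y/(\sqrt k+y)=\Phi_m(g^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
For $j\ge1$ put $n_j=\Pi N_ju$, and let $K=\sum_jn_jn_j^T$. By \eqref{eq:N}, $n_j=\sqrt{m_\bR}\,m^{-3/2}\Pi\cA r_j$. Since $\Pi\cA r_0=0$, Eq.~\eqref{eq:rbar} shows that the eigenvalues $\kappa_1,\dots,\kappa_{m-1}$ of $K$ on $u^\perp$ have mean
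\[
\kappa:=\frac{\tr K}{m-1}=\frac{m_\bR}m(1-\bar\fr).
\]
If $\kappa=0$, the claim is $\cE\le1$, which is part of Lemma \ref{lem:key}. Let $\kappa>0$. We show that $z_\kappa\le z_*$.

Let $U=uu^T-\Pi$. Replacing $N_j$ by $-UN_jU$ for all $j\ge1$ changes $\eta$ to $X\mapsto U\eta(UXU)U$, and so leaves $\|\mathsf S\|$ unchanged by \eqref{eq:eta}. The average of the original and modified operators is
\[
\hat{\mathsf S}=uu^T\otimes\mathsf s_0+\sum_{j\ge1}(n_ju^T+un_j^T)\otimes\mathsf s_j ,
\]
and hence $\|\hat{\mathsf S}\|\le z_*$. If $Y=\Pi Y\Pi$, the covariance map of $\hat{\mathsf S}$ sends $g\,uu^T+Y$ to $(g+\tr KY)uu^T+gK$. So for $z>z_*$ the solution of its Dyson equation has this block form. It satisfies $g>0$, $Y^{-1}=zI-gK\succ0$ on $u^\perp$, and
\[
z=\frac1g+g+\sum_i\frac{\kappa_i}{z-g\kappa_i}\ge\frac1g+g+\frac{(m-1)\kappa}{z-g\kappa},
\]
where the last step is Jensen's inequality. By \eqref{eq:etaref}, the matrix $X=g\,uu^T+(z-g\kappa)^{-1}\Pi$ then satisfies $X^{-1}+\eta_\kappa(X)\preceq zI$. Thus $z_\kappa\le z$ for every $z>z_*$. Lemmas \ref{lem:key} and \ref{lem:ref} now give
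\[
\Psi_m(\cE_\kappa)=z_\kappa\le z_*\le\Psi_m(\cE).
\]
As $\Psi_m$ is strictly decreasing, $\cE\le\cE_\kappa=\Phi_m^{-1}(\kappa)$.

The matrices \eqref{eq:family} have $C_q=t(e_q\one^T+\one e_q^T)+(1-2t)J/m$ and $\cA=tmI+(1-t)J$. They are therefore generalized Omnibus matrices, with $\fr_{k,\ell}=1-t^2(1-\rho)$ when $\bR=\bR_\rho$. For this $\bR$ we may take $r_j=\sqrt{1-\rho}\,u_j$ for $j\ge1$. Then \eqref{eq:N} is exactly the reference model with $\kappa=t^2(1-\rho)m_\bR/m$, so equality holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classical}]
The operator $\mathsf S$ is linear in $\bC$, so $z_*=\|\mathsf S\|$ is a convex function of $\bC$. Apply a permutation of $\{1,\dots,m\}$ to all three indices of $\bC$. Since $\bR_\rho$ is permutation invariant, this conjugates $\eta$ by a permutation matrix and leaves $z_*$ unchanged. Averaging a WOMNI tensor over all permutations gives $W=J/2$. The edge $z_{\mathrm{cl}}$ of classical OMNI, which is a reference model, therefore satisfies
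\[
\Psi_m(\cE_{\mathrm{cl}})=z_{\mathrm{cl}}\le z_*\le\Psi_m(\cE).
\]
So $\cE\le\cE_{\mathrm{cl}}<1$. If $\cE=\cE_{\mathrm{cl}}$, equality holds in Lemma \ref{lem:key}. Then $0=\Pi C_q\Pi=xy^T+yx^T$, where $x=\Pi e_q\ne0$ and $y=\Pi W^Te_q$. This forces $y=0$. Each row of $W$ is thus constant and equal to its diagonal entry $1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:large}}\label{app:large}

Put $\epsilon=m^{-1/2}$. Matrix error terms are in operator norm unless entries are mentioned, and all estimates are uniform in $W$ and $q$.

\emph{Step 1: the singular vectors.} The largest singular value $s$ of $W$ satisfies $m/2=u^TWu\le s\le m$. The matrix $W-J/2$ is skew-symmetric, so its nonzero singular values come in equal pairs. Its entries have modulus at most $1/2$, so its norm is at most $m/\sqrt8$. Since $J$ has rank one, the second singular value of $W$ is at most $m/\sqrt8\le s/\sqrt2$. Thus $s$ is simple, and $a,b\ge0$ by Perron--Frobenius.

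From $Wb=sa$, $W^Ta=sb$ and $W+W^T=J$ we get
\[
\mu^2:=(\one^Ta)^2=(\one^Tb)^2=2s\langle a,b\rangle,\qquad a_q,b_q\le\mu/s\le2\epsilon .
\]
Hence $1=\|a\|^2\le\mu^2/s=2\langle a,b\rangle$, and both $a_q^2$ and $a_qb_q$ are at most $4\langle a,b\rangle/m$. Setting $V=\sum_q(a_q^4+4a_q^2b_q^2)$, we find
\[
\epsilon^2\le V\le20\epsilon^2,\qquad mV\le4\langle a,b\rangle+16\langle a,b\rangle^2\le24\langle a,b\rangle^2 .
\]
The leading term of \eqref{eq:large} therefore lies in $[1/6,4]$, and we may assume that $m$ is large.

Let $T=W/s$ and $t_q=T^Te_q$, whose entries lie in $[0,2\epsilon^2]$. For the rest of the proof, $\eta$, $z_*$ and $G$ refer to the rescaled coefficients $C_q/s=e_qt_q^T+t_qe_q^T$ in place of $C_q/\sqrt m$. In these units,
\begin{equation}\label{eq:rescale}
\cE=\frac m{s^2}\big(u^TG(z_*)u\big)^2,\qquad\eta(X)=\sum_qU_q\Sigma_q(X)U_q^T,
\end{equation}
where
\[
U_q=[\,e_q\ \ t_q\,],\qquad\Sigma_q(X)=\begin{pmatrix}t_q^TXt_q&t_q^TXe_q\\t_q^TXe_q&X_{qq}\end{pmatrix}.
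\]
Write $x_q=(a_q,b_q)^T$, $\check x_q=U_q^Tb=(b_q,a_q)^T$ and $E=\diag(0,1)$. We will use the matrices
\begin{equation}\label{eq:Theta}
\Theta_q(z,\gamma)=\gamma x_qx_q^T+(z^{-1}+\gamma a_q^2)E,\qquad\text{for which}\quad\sum_q\check x_q^T\Theta_q\check x_q=z^{-1}+V\gamma .
\end{equation}

\emph{Step 2: an expansion.} Let $z=1+O(\epsilon)$, let $S_q=E+O(\epsilon)$ be any symmetric $2\times2$ matrices, and put $\Xi=zI-\sum_qU_qS_qU_q^T$. Write
\[
\sum_qU_qS_qU_q^T=\Lambda+B,\qquad\Lambda=\diag(\Lambda_q),\quad\Lambda_q=(S_q)_{11}.
\]
The entries of $B-T^TT$ are $O(\epsilon^3)$, so $\Xi=I-T^TT+O(\epsilon)$. Now $T^TTb=b$, and the other eigenvalues of $T^TT$ are at most $1/2$. Hence the compression of $\Xi$ to $b^\perp$ is at least $I/4$, and its Schur complement is
\begin{equation}\label{eq:schur}
\ell=z-\sum_q\check x_q^TS_q\check x_q+O(\epsilon^2).
\end{equation}
Suppose in addition that $\ell>0$ and $\gamma:=1/\ell=O(1/\epsilon)$. Block inversion shows that $X=\Xi^{-1}\succ0$, $b^TXb=\gamma$ and $X=\gamma bb^T+O(1)$. Put $d_q=(z-\Lambda_q)^{-1}$ and $\beta_q=Be_q$. The identity $X\Xi=I$ gives $Xe_q=d_q(e_q+X\beta_q)$, and hence
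\begin{equation}\label{eq:res}
t_q^TXe_q=d_q(T_{qq}+t_q^TX\beta_q),\qquad X_{qq}=d_q+d_q^2(B_{qq}+\beta_q^TX\beta_q).
\end{equation}
The vectors $t_q$ and $\beta_q$ have entries $O(\epsilon^2)$ and norm $O(\epsilon)$. Moreover $b^Tt_q=a_q$, $b^T\beta_q=b_q+O(\epsilon^2)$ and $d_q=z^{-1}+\Lambda_q+O(\epsilon^2)$. Substituting $X=\gamma bb^T+O(1)$ into $t_q^TXt_q$ and into the right sides of \eqref{eq:res} yields
\begin{equation}\label{eq:expand}
\Sigma_q(X)=\gamma x_qx_q^T+(z^{-1}+\Lambda_q)E+O(\epsilon^2).
\end{equation}
The constants in \eqref{eq:schur} and \eqref{eq:expand} depend only on those in the hypotheses of this step.

\emph{Step 3: an upper bound on the edge.} Let $c_0$ be a large constant. For $z\in[1,1+5\epsilon]$, take
\[
S_q=\Theta_q(z,V^{-1/2})+c_0\epsilon^2\diag(1,2).
\]
Once $m\ge c_0^2$, we have $S_q=E+O(\epsilon)$ with a constant independent of $c_0$. By \eqref{eq:Theta} and \eqref{eq:schur},
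\[
\ell(z)=z-z^{-1}-\sqrt V-3c_0\epsilon^2+O(\epsilon^2).
\]
The function $\ell$ is continuous, and $2\sqrt V<9\epsilon$. So for large $m$ there is $z_0\in[1,1+5\epsilon]$ with $\ell(z_0)=\sqrt V$. At $z_0$, Eq.~\eqref{eq:expand} gives $S_q-\Sigma_q(X)=c_0\epsilon^2I_2+O(\epsilon^2)$. We fix $c_0$ large enough that this is positive semidefinite. Then $X^{-1}+\eta(X)\preceq z_0I$, and so
\begin{equation}\label{eq:edgeupper}
z_*\le z_0\le1+5\epsilon,\qquad z_*-z_*^{-1}\le2\sqrt V+O(\epsilon^2).
\end{equation}

\emph{Step 4: the expansion applies to $G(z_*)$.} We have $z_*^2\ge\|M_2\|\ge b^T\eta(I)b\ge\sum_qa_q^2=1$. Let $z\ge z_*$ and $G=G(z)$. The power series shows that $G$ has nonnegative entries. Since $\cE\le1$ and $s\le m$, Eq.~\eqref{eq:rescale} gives $\one^TG\one\le\epsilon^{-3}$. Consequently
\[
t_q^TGt_q\le4\epsilon,\qquad b^TGb\le4/\epsilon .
\]
Define $\Lambda$ and $B$ from $S_q=\Sigma_q(G)$. Then $\Xi=G^{-1}$, so the identities \eqref{eq:res} hold for $X=G$.

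Suppose that $\max_qG_{qq}\le3$. By Cauchy--Schwarz, $t_q^TGe_q\le\sqrt{12\epsilon}\le1$, so the entries of $B$ lie in $[0,16\epsilon^2]$. The bound on $\one^TG\one$ then shows that $t_q^TG\beta_q$ and $\beta_q^TG\beta_q$ are $O(\epsilon)$. By \eqref{eq:res},
\begin{equation}\label{eq:boot}
t_q^TGe_q=O(\epsilon),\qquad G_{qq}=z^{-1}+O(\epsilon)\le2 .
\end{equation}
The continuous function $\max_qG_{qq}(z)$ therefore never takes a value in $(2,3]$, and it tends to $0$ at infinity. Hence \eqref{eq:boot} holds for all $z\ge z_*$. Together with \eqref{eq:edgeupper}, this verifies the hypotheses of Step 2 at $z_*$, with $X=G(z_*)$ and $\gamma=b^TG(z_*)b$.

\emph{Step 5: conclusion.} Since $S_q=\Sigma_q(X)$, the upper left entry of \eqref{eq:expand} gives $\Lambda_q=\gamma a_q^2+O(\epsilon^2)$. So $S_q=\Theta_q(z_*,\gamma)+O(\epsilon^2)$. As $\sum_q\|\check x_q\|^2=2$, Eqs.~\eqref{eq:Theta}, \eqref{eq:schur} and \eqref{eq:edgeupper} give
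\[
\gamma^{-1}+V\gamma=z_*-z_*^{-1}+O(\epsilon^2)\le2\sqrt V+O(\epsilon^2).
\]
Thus $x=\gamma\sqrt V$ satisfies $x+1/x\le2+O(\epsilon)$, and $x=1+O(\epsilon^{1/2})$. Finally,
\[
u^TG(z_*)u=\gamma(u^Tb)^2+O(1)=\frac{2s\langle a,b\rangle}{m\sqrt V}\big(1+O(\epsilon^{1/2})\big).
\]
Substituting this into \eqref{eq:rescale} gives $\cE=4\langle a,b\rangle^2/(mV)+O(m^{-1/4})$, which is \eqref{eq:large}. \qed

\end{document}
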